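# The Coherent Risk Measures That Preserve Uniqueness of Efficient and Financially Fair Risk-Sharing Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A collective of risk-averse expected utility maximizers with common beliefs has at most one allocation of a given risk that is both Pareto efficient and financially fair. We ask whether this remains true when the collective is joined by a sponsor who uses a coherent risk measure. We determine the risk measures for which there is at most one such allocation, for all smooth utility functions of the members, all bounded risks, all claim values, and all pricing measures equivalent to the objective probability. On a finite state space, provided that one of the sponsor's scenarios is strictly positive, the condition is that the scenario set is cut out by bounds on single probabilities and on ratios of two probabilities. On an atomless space, the law-invariant risk measures that qualify form a three-parameter family: they are the inf-convolutions of an expectile with a mixture of the mean and one expected shortfall. In both settings, every other coherent risk measure admits a problem with two members and two solutions. For spectral risk measures other than these mixtures, this happens even under actuarial pricing.

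**Keywords:** risk sharing, financial fairness, uniqueness, expected shortfall, expectiles.

## 1 Introduction

Many risk sharing arrangements have two kinds of participants. A pension fund, for instance, has members, whose attitudes to risk are customarily described by utility functions. It may also have a sponsor, such as an employer or an insurer, who looks at a position through the capital it requires, that is, through a risk measure. Suppose that the parties want an allocation that is *Pareto efficient and financially fair* (PEFF), so that no improvement for all is possible and each party's allotment has a prescribed market value. Much of the appeal of this requirement is that it is supposed to leave nothing to negotiate. The subject of this paper is whether it does.

Uniqueness of PEFF allocations is known in two situations. The first, which goes back to Gale (1977), is that all agents maximize expected utility. Proofs have been given by Gale and Sobel (1979, 1982), Bühlmann and Jewell (1979), Sobel (1981), and Pazdera et al. (2017), and extensions by Bao et al. (2017) and Niakh (2023). The second is that all agents use strictly convex monetary risk measures. Efficient allocations then differ only by cash transfers (Filipović and Svindland, 2008; Kiesel and Rüschendorf, 2008), and fairness fixes the transfers. For general preferences there are existence theorems (Balasko, 1979; Keiding, 1981), but uniqueness is not to be expected.

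Pazdera et al. (2017) describe the two situations side by side. This suggests a question that, to our knowledge, has not been raised: *which risk measures can be brought into an expected utility collective without creating a second PEFF allocation?*

We answer the question for coherent risk measures (Artzner et al., 1999), which evaluate a payoff by its worst expectation over a set of scenarios. We say that the risk measure *preserves uniqueness* if there is at most one PEFF allocation, whatever the members' utility functions, the bounded risk to be shared, the claim values, and the equivalent pricing measure may be. The results are as follows.

- On a finite state space, a scenario set that contains a strictly positive scenario preserves uniqueness if and only if it is defined by bounds on probabilities of single states and on ratios of two such probabilities (Thm. 5.8).
- On an atomless space, a law-invariant coherent risk measure preserves uniqueness if and only if its scenarios are the densities $m$ that satisfy
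$$\ell\le m\le h,\qquad \operatorname{ess\,sup} m\le\beta\operatorname{ess\,inf} m$$
for some constants $\ell,h,\beta$ (Thm. 5.9). The first condition by itself gives mixtures of the mean and one expected shortfall. The second gives expectiles.
- Every spectral risk measure other than these mixtures fails already when the pricing measure equals the objective probability (Thm. 6.1).

So an expected shortfall at any level preserves uniqueness, but the average of two expected shortfalls at different levels in $(0,1)$ does not. Neither do the Gini, mean-semideviation, and entropic value-at-risk measures. The positive statements concern uniqueness only. We prove existence when the scenario densities are uniformly bounded and bounded away from zero, which covers the expectiles.

The mechanism can be described briefly. In passing from one PEFF allocation to another, every member would receive less in the states where the shadow price rises most, and more where it falls most. This comparison is a form of the monotonicity that underlies the results for expected utility. The sponsor has to move in the opposite direction. We show that this is impossible when the scenario set is closed under monotone homogeneous means. For every other set we find a point at which the sponsor does move in that direction, and we then construct members who take the other side.

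Efficient allocations in mixed collectives have been studied before. Boonen (2017) describes Pareto optima and competitive equilibria for agents with expected and dual utilities. Jouini et al. (2008) show that an agent who uses expected shortfall ends up with option-like contracts. The two kinds of scenario sets that appear above are known in robust Bayesian statistics as density bounded and density ratio classes (DeRobertis and Hartigan, 1981; Wasserman and Kadane, 1992). Expectiles have been singled out by elicitability (Ziegel, 2016). Expected shortfall and its mixtures with the mean have been singled out by various axioms (Wang and Zitikis, 2021; Embrechts et al., 2021; Blier-Wong et al., 2026). Here a single property of an allocation problem produces both families.

Two ideas are borrowed from the theory of indivisible goods. One is to test a preference against all companions from a well-behaved class (Gul and Stacchetti, 1999). The other is to express the outcome through admissible facet normals (Baldwin and Klemperer, 2019). In logarithmic coordinates, our inequalities are those of the $L^\natural$-convex polyhedra of Murota (2003). We do not use the results of these works.

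Sections 2 and 3 set up the model, and Section 4 collects auxiliary material. The classification is proved in Section 5. Section 6 treats spectral risk measures, Section 7 gives two numerical examples, and Section 8 lists open questions.

## 2 Notation and assumptions

We work on a probability space $(\Omega,\mathcal F,P)$ and write $E$ for expectation under $P$. Payoffs are elements of $L^\infty$, with gains counted as positive. Relations between random variables hold almost surely. When $\Omega$ is finite, every state is taken to have positive probability. A *density* is a nonnegative random variable with expectation 1. It is *regular* if it is bounded and bounded away from zero.

The collective consists of *members* $i=1,\dots,n$, where $n\ge1$, and a *sponsor*, who has index 0. The members satisfy the conditions used by Pazdera et al. (2017).

**Assumption 2.1** Member $i$ ranks payoffs by $E[u_i(Y)]$. The function $u_i$ is defined on $(b_i,\infty)$ with $b_i\ge-\infty$. It is of class $C^2$ and strictly concave, and $u_i'$ maps $(b_i,\infty)$ onto $(0,\infty)$.

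The inverse of $u_i'$ is denoted by $I_i$.

**Assumption 2.2** The sponsor ranks payoffs by
$$U(Y)=\inf_{m\in\mathcal M}E[mY],\tag{2.1}$$
where the *scenario set* $\mathcal M$ is a nonempty, convex, $L^1$-closed set of densities.

The corresponding coherent risk measure is $-U$. Every coherent risk measure on a finite space has this form. So does every law-invariant one on a standard atomless space (Jouini et al., 2006). By the separation theorem, a density $m$ belongs to $\mathcal M$ if and only if $E[mY]\ge U(Y)$ for all $Y$.

We say that $m$ *supports* $Y$ if $m\in\mathcal M$ and $E[mY]=U(Y)$. In that case $m$ also supports $cY+c'$ for all $c\ge0$ and $c'\in\mathbb R$.

## 3 The allocation problem

### 3.1 Definitions

A *problem* for a given sponsor consists of members satisfying Assumption 2.1, a total risk $X\in L^\infty$, a pricing measure $Q$ equivalent to $P$, and claim values $v_0,\dots,v_n$. We require $v_i>b_i$ for $i\ge1$, and $\sum_{i=0}^n v_i=E^Q[X]$.

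An *allocation* is a tuple $(Y_0,\dots,Y_n)$ of payoffs with sum $X$ such that $\operatorname{ess\,inf}Y_i>b_i$ for $i\ge1$. It is *efficient* if no other allocation makes one agent better off and no agent worse off. It is *financially fair* if $E^Q[Y_i]=v_i$ for all $i$. An allocation with both properties is a *solution*.

**Definition 3.1** The scenario set $\mathcal M$, or the associated risk measure, *preserves uniqueness* if no problem has more than one solution.

### 3.2 Borch's parametrization with a sponsor

The condition of Borch (1962) carries over in the expected way.

**Lemma 3.2** *An allocation is efficient if and only if there are a regular density $m$ that supports $Y_0$ and positive constants $\alpha_1,\dots,\alpha_n$ such that*
$$Y_i=I_i(m/\alpha_i)\qquad(i=1,\dots,n).\tag{3.1}$$

*Proof.* If the condition holds, concavity shows that the allocation maximizes $U(Y_0)+\sum_i\alpha_iE[u_i(Y_i)]$. It is therefore efficient.

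Conversely, take an efficient allocation. Put $\alpha_i=1/E[u_i'(Y_i)]$ and $m_i=\alpha_iu_i'(Y_i)$. If $m_i\ne m_j$, there is a payoff $W$ with $E[m_iW]>0>E[m_jW]$, and transferring a small multiple of $W$ from $j$ to $i$ benefits both. So all $m_i$ equal one regular density $m$.

Suppose that $U(Y_0+W)-U(Y_0)>E[mW]$ for some $W$. After subtracting a constant from $W$, the left side is positive and the right side is negative. Transferring a small multiple of $W$ from member 1 to the sponsor then benefits both. Hence
$$U(Y_0+W)\le U(Y_0)+E[mW]\quad\text{for all }W.\tag{3.2}$$
The choices $W=\pm Y_0$ give $E[mY_0]=U(Y_0)$. Then (3.2) gives $U(Y)\le E[mY]$ for all $Y$, so that $m\in\mathcal M$. □

We call $m$ the *shadow price* of the allocation.

### 3.3 The composite mapping and existence

Pazdera et al. (2017) obtain solutions as fixed points of a mapping that leads from weights to shadow prices and back. The same construction gives existence here.

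**Proposition 3.3** *If all scenarios take their values in one compact interval $[\ell,h]\subset(0,\infty)$, then every problem has a solution.*

*Proof.* For $\alpha$ in the box $B=\prod_i[\ell/u_i'(v_i),\,h/u_i'(v_i)]$, define on $\mathcal M$
$$\Phi_\alpha(m)=E\Big[mX-\sum_{i=1}^n\int_1^m I_i(t/\alpha_i)\,dt\Big].$$
The set $\mathcal M$ is closed, bounded and convex in $L^2$. Because each $u_i'$ is locally Lipschitz, $\Phi_\alpha$ is strongly convex in the $L^2$ norm, uniformly in $\alpha\in B$. It also depends continuously on $\alpha$, uniformly on $\mathcal M$. So it has a unique minimizer $m_\alpha$, which is continuous in $\alpha$. The first-order condition for this minimum says that $m_\alpha$ supports $X-\sum_iI_i(m_\alpha/\alpha_i)$.

Let $\varphi_i(\alpha)$ be the unique $a>0$ with $E^Q[I_i(m_\alpha/a)]=v_i$. Then $\varphi$ maps $B$ continuously into itself, and by Brouwer's theorem it has a fixed point. The corresponding allocation is efficient by Lemma 3.2. It is fair to the members, and therefore also to the sponsor. □

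## 4 Preliminaries

The following facts can be found in Föllmer and Schied (2016, Sections 4.5 and 4.6).

**Theorem 4.1** *Let the probability space be atomless.*

(i) *The functional $U$ is law invariant if and only if $\mathcal M$ contains, along with each of its elements, all densities with the same distribution. In that case $U(E[Y|\mathcal G])\ge U(Y)$ for every payoff $Y$ and every sub-$\sigma$-algebra $\mathcal G$.*

(ii) *Let $w:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $w(0)=0$ and $w(1)=1$. The spectral functional $U(Y)=\int_0^1F_Y^{-1}(t)\,dw(t)$ has as its scenarios the densities $m$ such that $E[m1_A]\le w(P(A))$ for all events $A$.*

For $0\le\ell\le1\le h\le\infty$ and $1\le\beta\le\infty$, let $\mathcal M(\ell,h,\beta)$ be the set of densities satisfying
$$\ell\le m\le h,\qquad \operatorname{ess\,sup}m\le\beta\operatorname{ess\,inf}m.\tag{4.1}$$
A condition with an infinite constant is void. This set is convex and closed.

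For $\beta=\infty$ and $\ell<1$, the functional (2.1) is a mixture of the mean and an expected shortfall:
$$\ell E[Y]+\frac{1-\ell}{p}\int_0^pF_Y^{-1}(t)\,dt,\qquad p=\frac{1-\ell}{h-\ell},$$
where the level $p=0$ stands for the worst case. For $\ell=0$, $h=\infty$ and $\beta<\infty$, it is an expectile, namely the solution $c$ of $E[(Y-c)^+]=\beta E[(c-Y)^+]$ (Bellini et al., 2014). Intersection of scenario sets corresponds to inf-convolution of risk measures (Barrieu and El Karoui, 2005), so the general member of the family is an inf-convolution of these two.

Next, let $K$ be a compact convex set in a Euclidean space, with relative interior $\operatorname{ri}K$ and relative boundary $\partial K$. A point of $\partial K$ is *smooth* if it has only one inward unit normal parallel to the affine hull of $K$. We use two standard facts.

- Smooth points are dense in $\partial K$. This follows from Rockafellar (1970, Thm. 25.5), applied to a gauge of $K$.
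- A hyperplane that meets $\operatorname{ri}K$ without containing $K$ meets $\partial K$ in a nowhere dense subset of $\partial K$. This is seen by radial projection from a common point of the hyperplane and $\operatorname{ri}K$.

Finally we prove a lemma from linear algebra. Write $e_1,\dots,e_N$ for the unit vectors of $\mathbb R^N$, and $H=\{\xi\in\mathbb R^N\mid\sum_s\xi_s=0\}$.

**Lemma 4.2** *Let $N\ge2$, and let $\pi\in\mathbb R^N$ have positive and pairwise distinct entries. Call the numbers $\xi_s/\pi_s$ the ratios of $\xi$. Suppose that a subspace $W\subset H$ has the following two properties.*

(A) *If the ratios of $\xi\in W$ have a unique maximum at $s$ and a unique minimum at $t$, then $e_s-e_t\in W$.*

(B) *For $s\ne t$, the functional $\xi_s/\pi_s-\xi_t/\pi_t$ does not vanish identically on $W$.*

*Then either $W=H$, or $W=\{\xi\in H\mid\xi_s=0\}$ for some $s$.*

*Proof.* Divide the indices into groups, putting $s$ and $t$ together when $e_s-e_t\in W$. By (B), vectors with pairwise distinct ratios are dense in $W$. Using (A) and passing to the limit, we find that every $\xi\in W$ has a maximizing index and a minimizing index that are distinct and belong to the same group. In particular, some group $C$ has at least two elements.

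Suppose that there are two such groups. Relabel so that one contains $1,2$ and the other contains $3,4$, with $\pi_1<\pi_2$ and $\pi_3>\pi_4$. Choose $x$ with $\pi_1/\pi_3<x<\pi_2/\pi_4$. The ratios of $x(e_1-e_2)+e_3-e_4$ have a unique maximum at 1 and a unique minimum at 4, which contradicts (A). So $C$ is the only group with more than one element.

Given $\xi\in W$, subtract an element of $H$ supported on $C$ so as to make the ratios equal on $C$. The result lies in $W$, and so its largest and smallest ratios are attained in $C$. All its ratios are therefore equal, and since it lies in $H$ it is zero. Hence $W$ consists of the elements of $H$ supported on $C$. By (B), at most one index lies outside $C$. □

## 5 Main results

We first give a sufficient condition for uniqueness that is valid on any probability space. We then show how problems with two solutions can be constructed, and use the construction to prove necessity.

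### 5.1 Scenario sets that are closed under means

A *mean* is a function $\mu:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in both arguments, is homogeneous of degree 1, and satisfies $\mu(1,1)=1$. Equivalently, $\mu(x,y)=xf(y/x)$, where $f$ is positive and nondecreasing, $f(t)/t$ is nonincreasing, and $f(1)=1$.

**Definition 5.1** The set $\mathcal M$ is *closed under means* if $\mu(m,m')\in\mathcal M$ whenever $m,m'\in\mathcal M$ are regular, $\mu$ is a mean, and $E[\mu(m,m')]=1$.

On a finite state space, an inequality is called *elementary* if it has one of the forms
$$m(\omega)\ge\ell,\qquad m(\omega)\le h,\qquad m(\omega)\le\beta\,m(\omega'),\tag{5.1}$$
with $\beta>0$. A set of densities is called elementary if it is defined by finitely many such inequalities. The constants may differ from one inequality to the next.

**Lemma 5.2** *Elementary sets and the sets $\mathcal M(\ell,h,\beta)$ are closed under means.*

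*Proof.* Bounds by constants are preserved because $\mu$ is monotone and $\mu(x,x)=x$. If $x\le\beta\tilde x$ and $y\le\beta\tilde y$, then $\mu(x,y)\le\beta\mu(\tilde x,\tilde y)$. Apply this to the values of $m$ and $m'$ in two states, or to their essential suprema and infima. □

**Theorem 5.3** *A scenario set that is closed under means preserves uniqueness.*

*Proof.* Take two solutions $(Y_i)$ and $(Y_i')$, with shadow prices $m,m'$ and weights $\alpha,\alpha'$. Write $r=m'/m$, $\lambda_i=\alpha_i'/\alpha_i$ and $\Delta_i=Y_i'-Y_i$. By (3.1) and fairness,
$$\operatorname{sign}\Delta_i=\operatorname{sign}(\lambda_i-r),\qquad E^Q[\Delta_i]=0\qquad(i=1,\dots,n).\tag{5.2}$$
If $r$ is constant, it follows that $\Delta_i=0$ for all members, and the solutions coincide.

Suppose that $r$ is not constant. Since $Q$ is equivalent to $P$, (5.2) places every $\lambda_i$ strictly between $\operatorname{ess\,inf}r$ and $\operatorname{ess\,sup}r$. The same holds for the number 1, because $E[mr]=E[m]$. Choose $k_-$ and $k_+$ such that
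$$\operatorname{ess\,inf}r<k_-\le\min(1,\lambda_1,\dots,\lambda_n),\qquad\max(1,\lambda_1,\dots,\lambda_n)\le k_+<\operatorname{ess\,sup}r,$$
and such that $E[m(r-k_+)^+]=E[m(k_--r)^+]$. This is possible because the two expectations are positive, continuous in $k_\pm$, and tend to zero as $k_\pm$ approach the ends of the range of $r$. Define
$$g(t)=(t-k_+)^+-(k_--t)^+,\qquad G=m\,g(r).$$
Then $E[G]=0$. By (5.2), we have $G\Delta_i<0$ for each member wherever $G\neq0$, and this set has positive probability. The $\Delta_i$ sum to zero over all agents, so
$$E[G\Delta_0]>0.\tag{5.3}$$

Now put $\varepsilon=1/k_+$. Both $f(t)=1+\varepsilon g(t)$ and $f(t)=t-g(t)=\min(\max(t,k_-),k_+)$ are positive and nondecreasing, equal 1 at $t=1$, and have $f(t)/t$ nonincreasing. Therefore $m+\varepsilon G$ and $m'-G$ belong to $\mathcal M$. Since $m$ supports $Y_0$, we get $E[GY_0]\ge0$. Since $m'$ supports $Y_0'$, we get $E[GY_0']\le0$. Together these contradict (5.3). □

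**Remark 5.4** The argument extends in two directions.

(i) With several sponsors, the proof of Lemma 3.2 gives one shadow price that supports all their allotments. If each scenario set is closed under means, the last step above applies to each sponsor separately. The members' allotments are then unique, and so is the sponsors' total.

(ii) One may add a penalty $E[\chi(m)]$ under the infimum in (2.1), where $\chi$ is continuous and convex on $[0,\infty)$ and the penalty is finite somewhere on $\mathcal M$. This covers the entropic risk measure. By (3.2) and Fenchel duality, the shadow price attains the infimum. Comparing $m$ with $m+\varepsilon G$ and $m'$ with $m'-\varepsilon G$ gives
$$\varepsilon E[G\Delta_0]\le E[\chi(m+\varepsilon G)+\chi(m'-\varepsilon G)-\chi(m)-\chi(m')].$$
The right side is nonpositive, because $\varepsilon G$ lies pointwise between $0$ and $m'-m$. Again (5.3) is contradicted.

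### 5.2 Construction of problems with two solutions

We call $(m,m',Y,Y')$ a *configuration* if the following conditions hold.

- The densities $m$ and $m'$ are regular, and they support $Y$ and $Y'$ respectively.
- The density $m$ takes finitely many values, and $m'$, $Y$, $Y'$ are functions of $m$.
- The variable $z=\log(m'/m)$ is not constant, and $\max z-\min z$ is less than half the smallest distance between two values of $\log m$.

**Lemma 5.5** *Let a configuration and a pricing measure $Q$ be given. Let $\theta_1,\theta_2\in(\min z,\max z)$ be numbers that are not values of $z$. Suppose that $d_1,d_2$ are functions of $m$ such that*
$$\operatorname{sign}d_i=\operatorname{sign}(\theta_i-z),\qquad E^Q[d_i]=0,\qquad Y'-Y+d_1+d_2\ \text{is constant}.$$
*Then some problem with two members, pricing measure $Q$, and a total risk that is a function of $m$ has two solutions.*

*Proof.* Shift $Y'$ so that the constant is zero. Fix $i\in\{1,2\}$. On each level set of $m$, consider the interval with endpoints $m$ and $m'e^{-\theta_i}$. On a logarithmic scale its length is $|z-\theta_i|$, which is positive and less than $\max z-\min z$. The intervals that belong to different level sets are therefore disjoint.

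We want a function $I_i$ with
$$I_i(m'e^{-\theta_i})-I_i(m)=d_i.$$
This prescribes one increment on each interval, and by the sign condition each increment is that of a decreasing function. As the intervals are disjoint, there is a smooth bijection $I_i$ of $(0,\infty)$, with negative derivative, that has these increments. Let $u_i$ be a primitive of its inverse. Then Assumption 2.1 holds with $b_i=0$.

Put $Y_i=I_i(m)$, $Y_i'=I_i(m'e^{-\theta_i})$ and $X=Y+Y_1+Y_2$. Both $(Y,Y_1,Y_2)$ and $(Y',Y_1',Y_2')$ are allocations of $X$, and they are efficient by Lemma 3.2. They are different, and each agent's two allotments have the same value under $Q$. Take these values as the claim values. □

**Lemma 5.6** *Suppose that in some configuration $Y'-Y$ equals a constant $\delta_+$ on $\{z=\max z\}$ and a constant $\delta_-<\delta_+$ on $\{z=\min z\}$. Then some problem with two members has two solutions.*

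*Proof.* Write $\Delta=Y'-Y$. After scaling both payoffs and shifting one of them, we may assume that $\delta_\pm=\pm2$. Let $c_1=c_2=-1$ on $\{z=\max z\}$ and $c_1=c_2=1$ on $\{z=\min z\}$. Elsewhere, let
$$c_1=1+|\Delta|,\qquad c_2=-1-|\Delta|-\Delta.$$
Then $c_1+c_2=-\Delta$ and $|c_i|\ge1$ everywhere.

Choose $Q$ equivalent to $P$ so that it gives equal mass to the two extreme sets, and so little mass to the rest that $|E^Q[c_i]|<1$. The variables $d_i=c_i-E^Q[c_i]$ have the same signs as the $c_i$. Thus $d_1$ is negative exactly where $z$ is maximal, and $d_2$ is positive exactly where $z$ is minimal. Apply Lemma 5.5 with $\theta_1$ just below $\max z$ and $\theta_2$ just above $\min z$. □

### 5.3 Finite state spaces

In this subsection $\Omega$ is finite and $\mathcal M$ contains a strictly positive density. Without such a density there are no efficient allocations, by Lemma 3.2. Let $\widehat{\mathcal M}$ be the set of densities that satisfy every elementary inequality valid on $\mathcal M$. This set is elementary, since only the tightest inequality of each kind matters for each state or ordered pair of states.

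We begin by merging the states that the scenarios do not separate. Call $\omega$ and $\omega'$ *linked* if there is $\beta>0$ such that $m(\omega)=\beta m(\omega')$ for all $m\in\mathcal M$. These equalities then hold on $\widehat{\mathcal M}$ as well. Let $B_1,\dots,B_N$ be the classes of linked states. A density $m\in\widehat{\mathcal M}$ is determined by the vector $\pi$ with entries $\pi_s=E[m1_{B_s}]$, through
$$m(\omega)=\kappa(\omega)\pi_s\qquad(\omega\in B_s),$$
where the factors $\kappa(\omega)>0$ are fixed.

We may thus regard $\mathcal M$ and $\widehat{\mathcal M}$ as subsets of the unit simplex in $\mathbb R^N$. Elementary inequalities keep their form in these coordinates. A vector $y\in\mathbb R^N$ defines a payoff $Y$ that is constant on classes, with $E[mY]=\pi\cdot y$. If $N=1$, both sets consist of the same single point, so assume that $N\ge2$.

Let $V\subset H$ be the subspace parallel to the affine hull of $\mathcal M$. Call a strictly positive $\pi\in\mathcal M$ *generic* if its entries are distinct and its density never takes the same value in two different classes. The excluded positive points lie in finitely many hyperplanes of the form $x_s=\beta x_t$ with $s\ne t$. None of these hyperplanes contains $\mathcal M$, because different classes are not linked.

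**Lemma 5.7** *Suppose that no problem with two members has two solutions, and let $\pi$ be generic. If $\pi\in\operatorname{ri}\mathcal M$, put $W=V$. If $\pi$ is a smooth point of $\partial\mathcal M$ with inward unit normal $\nu\in V$, put $W=V\cap\nu^\perp$. In either case $W$ has property* (A) *of Lemma 4.2.*

*Proof.* Let the ratios of $\xi\in W$ have a unique maximum at $s$ and a unique minimum at $t$, and suppose that $e_s-e_t\notin W$. Then there is $y\perp W$ with $y_s>y_t$. We construct points $\pi^\varepsilon\in\mathcal M$ and payoffs $y^0$ and $y^\varepsilon$, supported by $\pi$ and $\pi^\varepsilon$ respectively, such that
$$\pi^\varepsilon=\pi+\varepsilon\xi+o(\varepsilon),\qquad y^\varepsilon-y^0\to y\qquad(\varepsilon\downarrow0).\tag{5.4}$$

In the interior case, take $\pi^\varepsilon=\pi+\varepsilon\xi$, $y^0=0$ and $y^\varepsilon=y$. This works because $x\cdot y$ is constant for $x\in\mathcal M$.

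In the boundary case, let $\pi^\varepsilon$ be the point of $\mathcal M$ nearest to $\pi+\varepsilon\xi$. The tangent cone of $\mathcal M$ at the smooth point $\pi$ is a half-space of $V$ that contains $\xi$. This gives the first part of (5.4). The point $\pi+\varepsilon\xi$ lies in the affine hull of $\mathcal M$ but not in $\operatorname{ri}\mathcal M$, so $\pi^\varepsilon\in\partial\mathcal M$. Choose an inward unit normal $\nu^\varepsilon\in V$ at $\pi^\varepsilon$. Every limit point of these normals is a normal at $\pi$, so $\nu^\varepsilon\to\nu$. Write $y=y^\perp+c\nu$ with $y^\perp\perp V$, and take
$$y^0=|c|\,\nu,\qquad y^\varepsilon=y^\perp+(|c|+c)\,\nu^\varepsilon.$$

In both cases, let $m$ and $m'$ be the densities of $\pi$ and $\pi^\varepsilon$. On each class $B_j$ we have $z=\varepsilon\xi_j/\pi_j+o(\varepsilon)$. Since $\pi$ is generic, each level set of $m$ lies within one class. For small $\varepsilon$ we therefore have a configuration in which $z$ is maximal exactly on $B_s$ and minimal exactly on $B_t$. By (5.4), $y^\varepsilon-y^0$ is larger on $B_s$ than on $B_t$. Lemma 5.6 now gives a contradiction. □

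**Theorem 5.8** *Let $\Omega$ be finite, and let $\mathcal M$ contain a strictly positive density. The following statements are equivalent.*

(i) *$\mathcal M$ preserves uniqueness.*

(ii) *No problem with two members has more than one solution.*

(iii) *$\mathcal M$ is elementary.*

(iv) *$\mathcal M$ is closed under means.*

*Proof.* Lemma 5.2 and Thm. 5.3 give (iii) ⇒ (iv) ⇒ (i), and (i) ⇒ (ii) is trivial. Assume (ii). We show that $\mathcal M=\widehat{\mathcal M}$, for which we may take $N\ge2$. The relative interiors of both sets consist of strictly positive points.

First take a generic $\pi\in\operatorname{ri}\mathcal M$. The space $V$ has property (A) by Lemma 5.7. It has property (B) because different classes are not linked. By Lemma 4.2, either $V=H$ or $V=\{\xi\in H\mid\xi_s=0\}$ for some $s$. In the second case the coordinate $x_s$ is constant on $\mathcal M$, and hence on $\widehat{\mathcal M}$. So the two sets have the same affine hull.

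Suppose that they differ. A segment from a point of $\operatorname{ri}\mathcal M$ to a point of $(\operatorname{ri}\widehat{\mathcal M})\setminus\mathcal M$ shows that
$$\Sigma=\partial\mathcal M\cap\operatorname{ri}\widehat{\mathcal M}$$
is nonempty. This set is open in $\partial\mathcal M$. The definition of $\widehat{\mathcal M}$ implies the following.

(∗) *If a hyperplane of the form $x_s=c$ or $x_s=\beta x_t$ has $\mathcal M$ on one side and does not contain it, then it does not meet $\Sigma$.*

Indeed, such a hyperplane also has $\widehat{\mathcal M}$ on one side without containing it.

By (∗), each hyperplane excluded in the definition of genericity either misses $\Sigma$ or meets $\operatorname{ri}\mathcal M$. The generic points therefore form a dense open subset of $\Sigma$, and this subset contains a smooth point $\pi$. Let $W$ be as in Lemma 5.7. It has codimension one in $V$, and it has property (A).

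If (B) fails for $W$, some functional $x_s/\pi_s-x_t/\pi_t$ with $s\neq t$ vanishes on $\pi+W$. It does not vanish on all of $\mathcal M$. If (B) holds, Lemma 4.2 gives $W=\{\xi\in H\mid\xi_s=0\}$ for some $s$, so that $V=H$. Then $x_s-\pi_s$ vanishes on $\pi+W$ but not on all of $\mathcal M$.

In both cases, the supporting hyperplane $\pi+W$ is the intersection of the affine hull of $\mathcal M$ with a hyperplane of the kind described in (∗). Since $\pi\in\Sigma$, this is a contradiction. □

### 5.4 Law-invariant risk measures

**Theorem 5.9** *Let the probability space be atomless, and let $U$ be law invariant. The following statements are equivalent.*

(i) *$\mathcal M$ preserves uniqueness.*

(ii) *No problem with two members and a finitely valued total risk has more than one solution.*

(iii) *$\mathcal M=\mathcal M(\ell,h,\beta)$ for some $0\le\ell\le1\le h\le\infty$ and $1\le\beta\le\infty$.*

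*Proof.* In view of Lemma 5.2 and Thm. 5.3, only (ii) ⇒ (iii) remains to be proved. Let $\zeta$ be uniformly distributed on $(0,1)$. For $k\ge1$, let $\mathcal G_k$ be generated by $\lceil2^k\zeta\rceil$, and let $\mathcal M_k$ be the set of $\mathcal G_k$-measurable elements of $\mathcal M$.

The restriction of $U$ to $\mathcal G_k$-measurable payoffs has scenario set $\mathcal M_k$. To see this, let $m$ be a scenario of the restriction. By Thm. 4.1, for every payoff $Y$,
$$E[mY]=E\big[mE[Y|\mathcal G_k]\big]\ge U(E[Y|\mathcal G_k])\ge U(Y),$$
so that $m\in\mathcal M$. The reverse inclusion is clear. The inequality $E[Y]\ge U(Y)$ shows in the same way that $1\in\mathcal M_k$.

It follows from Lemma 3.2 that solutions of a problem on the finite space defined by $\mathcal G_k$ are also solutions on the whole space. By (ii) and Thm. 5.8, $\mathcal M_k$ is elementary. It is also invariant under permutations of the $2^k$ cells. Hence it consists of the $\mathcal G_k$-measurable elements of $\mathcal M(\ell_k,h_k,\beta_k)$, where
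$$\ell_k=\inf_{m\in\mathcal M_k}\min m,\qquad h_k=\sup_{m\in\mathcal M_k}\max m,\qquad\beta_k=\sup_{m\in\mathcal M_k}\frac{\max m}{\min m}.$$
The sets $\mathcal M_k$ increase with $k$, so these numbers have monotone limits $\ell,h,\beta$. Put $\mathcal M^*=\mathcal M(\ell,h,\beta)$. Then $\mathcal M_k\subset\mathcal M^*$.

Conversely, let $m\in\mathcal M^*$ be $\mathcal G_k$-measurable. If one of $\ell,h,\beta$ equals 1, then $m=1\in\mathcal M$. Otherwise, for $0<\varepsilon<1$, the density $(1-\varepsilon)m+\varepsilon$ has minimum above $\ell$, maximum below $h$, and ratio of the two below $\beta$. It therefore belongs to $\mathcal M_j$ for large $j$. Since $\mathcal M$ is closed, $m\in\mathcal M$.

Let $U^*$ be the functional defined by $\mathcal M^*$. It is law invariant too, so its restriction to $\mathcal G_k$-measurable payoffs also has scenario set $\mathcal M_k$. Thus $U$ and $U^*$ agree on these payoffs.

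An arbitrary payoff $Y$ has the same distribution as $F_Y^{-1}(\zeta)$, which is the almost sure decreasing limit of $F_Y^{-1}(2^{-k}\lceil2^k\zeta\rceil)$. Functionals of the form (2.1) are continuous along bounded decreasing sequences, as one sees by interchanging two infima. Therefore $U=U^*$ and $\mathcal M=\mathcal M^*$. □

For the risk measures that qualify, the solution has a simple form.

**Corollary 5.10** *Let $\mathcal M=\mathcal M(\ell,h,\beta)$. If $\beta<\infty$, or if $\ell>0$ and $h<\infty$, then every problem has exactly one solution. For all parameter values, in any solution the members jointly receive a collar*
$$Z=\min\big(\max(X-c,\,z_1),\,z_2\big)$$
*for some constants $c$ and $z_1\le z_2$. They divide $Z$ among themselves by the PEFF rule for expected utility agents.*

*Proof.* The first claim follows from Prop. 3.3, Lemma 5.2 and Thm. 5.3. Note that $\beta<\infty$ implies $1/\beta\le m\le\beta$.

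For the second claim, let $s$ and $t$ be the essential infimum and supremum of the shadow price $m$. The members' total is $Z=F(m)$, where $F(x)=\sum_iI_i(x/\alpha_i)$ is strictly decreasing. If $s=t$, then $Z$ is constant.

Suppose that $s<t$. Every density with values in $[s,t]$ is a scenario. So there is a constant $c$ such that $Y_0\le c$ on $\{m>s\}$ and $Y_0\ge c$ on $\{m<t\}$; otherwise $E[mY_0]$ could be lowered by moving mass within these bounds. It follows that

- $Z=X-c$ on $\{s<m<t\}$;
- $X-c\le Z=F(t)$ on $\{m=t\}$;
- $X-c\ge Z=F(s)$ on $\{m=s\}$.

This is the stated formula, with $z_1=F(t)$ and $z_2=F(s)$. Finally, (3.1) is Borch's condition for the division of $Z$ among the members. □

**Remark 5.11** Several familiar risk measures on an atomless space fail the test of Thm. 5.9.

The sets $\{m\mid E[m^2]\le1+c\}$ and $\{m\mid E[m\log m]\le c\}$, with $c>0$, define the second-moment risk measure and entropic value-at-risk. They contain unbounded densities as well as densities that vanish with positive probability. The only set (4.1) with these properties is the set of all densities.

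The mean-semideviation functional $E[Y]-cE[(E[Y]-Y)^+]$, with $0<c\le1$, has the scenario set $\{m\mid\operatorname{ess\,sup}m-\operatorname{ess\,inf}m\le c\}$. A set (4.1) containing it must have $\ell\le1-c$, $h\ge1+c$ and $\beta\ge1/(1-c)$. It then also contains a density with the two values $1-c^2$ and $1+c$, which is not a scenario.

## 6 Spectral risk measures

The pricing measure in Lemma 5.6 may be far from $P$. For spectral risk measures, no difference between $Q$ and $P$ is needed.

**Theorem 6.1** *Let the probability space be atomless, and let $U$ be the spectral functional of Thm. 4.1(ii). If $w$ is piecewise affine with at most one kink, then $U$ preserves uniqueness. In every other case there is a problem with $Q=P$, two members, and a total risk with at most four values that has two solutions.*

*Proof.* In the first case $\mathcal M=\mathcal M(\ell,h,\infty)$, where $h$ and $\ell$ are the slopes of $w$.

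In every other case, the measure $-w''$ on $(0,1)$ has at least two points in its support. Choose $k$ strictly between two such points, so that $w$ is affine neither on $[0,k]$ nor on $[k,1]$. With $A=w(k)$, concavity gives
$$k<A<1,\qquad w(k/2)>A/2,\qquad w\big((1+k)/2\big)>(1+A)/2.\tag{6.1}$$

For small $\eta>0$, divide $\Omega$ into four cells with probabilities
$$p=\big(\tfrac k2,\ \tfrac k2,\ (1-k)(\tfrac12-\eta),\ (1-k)(\tfrac12+\eta)\big).$$
Let $m$ be the density that is constant on the cells and gives them the masses
$$\pi=\big(A(\tfrac12+\eta),\ A(\tfrac12-\eta),\ (1-A)(\tfrac12+2\eta),\ (1-A)(\tfrac12-2\eta)\big).$$
For small $\eta$, the four values of $m$ are positive and strictly decreasing.

Since $w$ is concave, a density of this kind is a scenario as soon as its three cumulative masses do not exceed the values of $w$ at the corresponding cumulative probabilities. The second of these conditions holds with equality. By (6.1), the first and third hold strictly when $\eta$ is small. Fix such an $\eta$.

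We have $\pi_1/\pi_2<\pi_3/\pi_4$, so we can choose $x$ with $\pi_1/\pi_3<x<\pi_2/\pi_4$. Let $m'$ be the step density with masses $\pi+\varepsilon(x,-x,1,-1)$. For small $\varepsilon>0$ it is a scenario as well, and the values of $z=\log(m'/m)$ satisfy
$$z_1>z_3>z_2>z_4.$$
Take $Y=(0,0,1,1)/(k(1-k))$ and $Y'=0$. Then $m$ supports $Y$, because it gives mass $w(k)$ to the first two cells. So we have a configuration when $\varepsilon$ is small.

Define $d_1$ and $d_2$ through their componentwise products with $p$:
$$pd_1=\big(-\tfrac12+\tfrac\eta4,\ \tfrac\eta4,\ \tfrac12-\tfrac{3\eta}4,\ \tfrac\eta4\big),\qquad pd_2=\big(-\tfrac\eta4,\ -\tfrac12-\tfrac\eta4,\ -\tfrac\eta4,\ \tfrac12+\tfrac{3\eta}4\big).$$
Both have expectation zero under $P$, and
$$d_1+d_2=\Big(-\frac1k,\,-\frac1k,\,\frac1{1-k},\,\frac1{1-k}\Big)=Y-\frac1k.$$
Their signs are those required in Lemma 5.5 for $\theta_1\in(z_3,z_1)$ and $\theta_2\in(z_4,z_2)$. That lemma, with $Q=P$, completes the proof. □

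## 7 Numerical examples

The first example shows that two solutions can be far apart even when their shadow prices are close.

**Example 7.1** The sponsor uses the Gini functional, $w(t)=2t-t^2$, and $Q=P$. Table 1 shows two allocations of the same risk. In both, the claim values are $(40,\ 51.5,\ 40.5)$.

| | state 1 | state 2 | state 3 | state 4 |
|---|---|---|---|---|
| $P=Q$ | 0.25 | 0.25 | 0.20 | 0.30 |
| $X$ | 40 | 80 | 180 | 220 |
| $Y_0$ | 0 | 0 | 80 | 80 |
| $Y_1$ | 30 | 40 | 50 | 80 |
| $Y_2$ | 10 | 40 | 50 | 60 |
| $\pi$ | 0.400 | 0.350 | 0.150 | 0.100 |
| $Y_0'$ | 20 | 20 | 60 | 60 |
| $Y_1'$ | 11 | 41 | 71 | 81 |
| $Y_2'$ | 9 | 19 | 49 | 79 |
| $\pi'$ | 0.406 | 0.344 | 0.152 | 0.098 |

Table 1: Two solutions of one problem. The rows $\pi$ and $\pi'$ give the masses of the shadow prices.

The cumulative masses are bounded by $w(0.25)=0.4375$, $w(0.5)=0.75$ and $w(0.7)=0.91$, with equality in the middle. So the shadow prices support the sponsor's allotments.

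Take $\alpha=(1,1)$ and $\alpha'=(1.014,\,0.981)$. Condition (3.1) then prescribes each member's marginal utility at eight levels of wealth, and the prescribed values are strictly decreasing in wealth. For any utility functions that satisfy Assumption 2.1 and have these marginal utilities, both allocations are solutions. The sponsor's exposure in the first is twice that in the second.

The utility functions in this example are made to measure. The next example uses a standard one, though with a pricing measure that is far from $P$.

**Example 7.2** There is one member, who has logarithmic utility. Let
$$P=(0.001,\ 0.499,\ 0.5),\qquad Q=(0.9,\ 0.05,\ 0.05),\qquad X=(7,\ 40,\ 106),$$
and let $v_0=0$ and $v_1=13.6$. The sponsor's scenarios are the densities with $E[m^2]\le K$, where $K=5.135/2.009^2\approx1.272$.

The allocation $Y_0=0$, $Y_1=X$ is fair. It is efficient because the density proportional to $1/X$ has second moment approximately $1.254$, and is therefore a scenario.

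The allocation $Y_0'=(-1,8,10)$, $Y_1'=(8,32,96)$ is fair too. The density proportional to $1/Y_1'$ is $m'=(12,3,1)/2.009$, which has second moment $K$. By the Cauchy–Schwarz inequality it supports $Y_0'=11-2.009\,m'$. So this allocation is a second solution.

## 8 Conclusions and further research

The uniqueness theorems for expected utility and for risk measures do not combine in general. Among law-invariant coherent risk measures on an atomless space, those that can always be combined with expected utility are the inf-convolutions of an expectile with a mixture of the mean and one expected shortfall. For these, any solution consists of a collar between the sponsor and the members, followed by the classical rule among the members.

The classification allows all members and all equivalent pricing measures. Narrower classes of problems may admit more risk measures. We have settled the case $Q=P$ only for spectral risk measures, and we do not know which risk measures qualify when all members have power utility. For convex risk measures that are not coherent, Remark 5.4 gives a sufficient condition but no converse.

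We have used the composite mapping only to prove existence, and we make no claim that its iterates converge in the presence of a sponsor. Corollary 5.10 suggests a different procedure, in which the algorithm of Pazdera et al. (2017) is run inside a search over the three parameters of the collar. Its analysis is left open.
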